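\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\piout}{\pi_{\mathrm{out}}}
\newcommand{\pidata}{\pi_{\mathrm{data}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ErrDPO}{\mathrm{Err}_{\mathrm{DPO}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Lrank}{\mathcal{L}_{\mathrm{rank}}}
\newcommand{\Ljoint}{\mathcal{L}_{\mathrm{joint}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Direct Preference Optimization with Rating Gaps:\\ A Short Proof of the Guarantees}}
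\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Viano et al.\ (2026) proved that a suitably tuned Rating DPO (RDPO) attains the better of two rates, the one available from rankings and the one available from ratings. We give a self-contained proof of about one page. When policies are measured relative to the policy that RDPO is trying to learn, the ratings cancel from the loss, even if they depend on the training data. The remaining estimation problem is settled by concavity of the log-likelihood at a midpoint and Markov's inequality. The argument covers every rating weight and lowers the factor $R_{\max}^2e^{4R_{\max}}$ in the ranking error to $e^{R_{\max}}$. A few more lines give the companion theorem for maximum-likelihood RDPO.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Direct Preference Optimization (DPO) \citep{rafailov} trains a policy on comparisons between pairs of responses. A comparison names a winner but gives no margin of victory. \citet{viano} designed two algorithms, RDPO and ML-RDPO, that also use an estimate of this margin, called the \emph{rating gap}. Their main result (Theorem~4.3) bounds the suboptimality of RDPO through the smaller of the rating error and the statistical error of DPO. Their Theorem~4.4 is a counterpart for ML-RDPO with Gaussian ratings.

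The original proof for RDPO imports three results: a duality between policies and regularized reward maximization, a Hellinger risk bound for maximum likelihood, and a comparison between Hellinger distance and reward error. Its longest step addresses the possibility that ratings and rankings are correlated. That step introduces a class of possible rating functions, builds a constrained policy class and a reward class for each member, checks realizability in each, and compares the number of rating functions with the number of policies.

{\bf Theoretical Contributions.} We prove both theorems without this construction and without invoking any of the three results.
\begin{itemize}
\item \emph{The ratings cancel.} By the identity \eqref{eq:cancel}, the RDPO loss of a policy is determined by that policy and the target policy. A union bound over pairs of policies therefore covers all ratings and all rating weights.
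\item \emph{One inequality does the estimation.} The midpoint inequality \eqref{eq:midpoint} leads from the likelihood directly to the squared reward error. It needs only a second derivative. Since second derivatives add, ML-RDPO requires no separate analysis of its two kinds of feedback.
\end{itemize}
A known one-line identity for the regularized value replaces the duality lemma. Section~\ref{sec:related} gives the origin of each ingredient.

{\bf Paper Organization.} Sections~\ref{sec:prelim} and~\ref{sec:algos} recall the model and the algorithms. The theorems are stated in Section~\ref{sec:theory}, followed by related work and conclusions. They are proved in Appendix~\ref{app:proofs} from two lemmas, which are proved in Appendix~\ref{app:lemmas}. Appendix~\ref{app:small} gives an example about small reward ranges that the proofs do not use.

\section{Preliminaries}
\label{sec:prelim}

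The prompt set $\X$ and the response set $\A$ are finite or countable. We fix a prompt distribution $\nu_0$, a sampling policy $\pidata$, an everywhere positive reference policy $\piref$, and a finite policy class $\Pi$. The latent reward is $r^\star:\X\times\A\to[0,R]$, where $R>0$ abbreviates $R_{\max}$. With $\ip{\pi}{f}:=\sum_x\nu_0(x)\sum_a\pi(a|x)f(x,a)$, the value of a policy at regularization level $\tau>0$ is
\[
J_\tau(\pi):=\ip{\pi}{r^\star}-\tau\KL(\pi,\piref),
\qquad \KL(\pi,\pi'):=\ip{\pi}{\log(\pi/\pi')}.
\]
Coverage is measured by $C^\pi:=\ip{\pi}{\pi/\pidata}$ and $C^{\max}:=\max_{\pi\in\Pi}C^\pi$. We take $C^{\max}<\infty$, since otherwise there is nothing to prove.

\paragraph{Notation.} Let $\sigma(u)=1/(1+e^{-u})$. A triple $w=(x,a,a')$ is drawn by sampling $x\sim\nu_0$ and then $a,a'$ independently from $\pidata(\cdot|x)$. For functions on $\X\times\A$, put
\[
\Delta_f(w):=f(x,a)-f(x,a'),\qquad
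\|f\|:=\big(\E[\Delta_f(w)^2]\big)^{1/2},\qquad
\Err(r):=\|r-r^\star\|^2 .
\]
Here $\|\cdot\|$ is a seminorm. Adding a function of $x$ alone to $f$ changes neither $\Delta_f$ nor $\|f\|$.

\section{Algorithms with Rankings and Ratings}
\label{sec:algos}

Both algorithms are due to \citet{viano}. They observe triples $w_1,\dots,w_N$ and bits $z_1,\dots,z_N$, where $z_i=1$ means that the first response of $w_i$ won. The ranking loss of a reward $r$ is
\[
\Lrank(r):=-\sum_{i=1}^N\log\sigma\big((2z_i-1)\Delta_r(w_i)\big).
\]

\subsection{RDPO}

Given a bounded rating function $\hat r$ and parameters $\beta,\beta_1>0$, assign to each positive policy the reward
\begin{equation}
\label{eq:implicit}
r_\pi:=\beta\log\frac{\pi}{\piref}-\frac{\beta}{\beta_1}\hat r .
\end{equation}
RDPO returns a minimizer $\piout$ of $\Lrank(r_\pi)$ over the set $\Pi'$ of positive $\pi\in\Pi$ with $|\Delta_{r_\pi}|\le R$ everywhere. We call
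\begin{equation}
\label{eq:target}
\pi^\circ(a|x)\propto\piref(a|x)\exp\Big(\frac{r^\star(x,a)}{\beta}+\frac{\hat r(x,a)}{\beta_1}\Big)
\end{equation}
the \emph{target policy} of RDPO.

\subsection{ML-RDPO}

Here each $w_i$ also carries a rating gap $g_i\in\mathbb R$, oriented as first response minus second. For a variance $\V>0$, let
\[
\Ljoint(r):=\Lrank(r)+\sum_{i=1}^N\frac{(g_i-\Delta_r(w_i))^2}{2\V}.
\]
ML-RDPO returns a minimizer $\piout$ of $\Ljoint(\beta\log(\pi/\piref))$ over the set $\tilde\Pi$ of positive $\pi\in\Pi$ with $|\beta\Delta_{\log(\pi/\piref)}|\le R$ everywhere. Its target policy is proportional to $\piref e^{r^\star/\beta}$.

\section{Theoretical results}
\label{sec:theory}

\begin{assumption}
\label{ass:main}
The pairs $(w_i,z_i)$ are i.i.d., with $w_i$ drawn as in Section~\ref{sec:prelim} and $\mathbb P(z_i=1\mid w_i)=\sigma(\Delta_{r^\star}(w_i))$. The target policy of the algorithm belongs to $\Pi$.
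\end{assumption}

This follows from the hypotheses of \citet{viano}. Their Assumption~4.2 places in $\Pi$ the Gibbs policy of every reference policy and every reward in the allowed range. The reward $r^\star$ and the reference proportional to $\piref e^{\hat r/\beta_1}$ give \eqref{eq:target}, and their proof uses this same membership. We keep only the membership that is needed, because a finite class cannot contain all Gibbs policies. Our proofs also apply when $\Pi'$ or $\tilde\Pi$ is replaced by any subset containing the target, such as the one defined by the tighter bound $R_{\max}-R_{\min}$ in their appendix.

\subsection{Theoretical Guarantees for RDPO}

For $\delta\in(0,1)$ and any constant $c>0$, define
\[
\varepsilon:=\frac{128\,e^{R}\log(|\Pi|/\delta)}{N},
\qquad
\ErrDPO:=\frac{c\,R^2e^{4R}\log(|\Pi|/\delta)}{N}.
\]
The second quantity is the ranking error used by \citet{viano}.

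\begin{theorem}
\label{thm:rdpo}
Fix $\beta>0$. Let $\hat r$ and $\beta_1>0$ depend on the data in any way, provided that Assumption~\ref{ass:main} holds, and put $\tau=\beta\beta_1/(\beta+\beta_1)$. With probability at least $1-\delta$, the output of RDPO satisfies, for every $\pi^\star\in\Pi$,
\begin{equation}
\label{eq:general}
J_\tau(\pi^\star)-J_\tau(\piout)\le
\sqrt{C^{\max}}\;\frac{\beta_1\sqrt{\varepsilon}+\beta\sqrt{\Err(\hat r)}}{\beta+\beta_1}.
\end{equation}
On the same event, if $\beta_1=\beta\,\Err(\hat r)/\ErrDPO$, then
\begin{equation}
\label{eq:tuned}
J_\tau(\pi^\star)-J_\tau(\piout)\le
\sqrt{\Big(1+\frac{\varepsilon}{\ErrDPO}\Big)\,C^{\max}\min\{\ErrDPO,\Err(\hat r)\}} .
\end{equation}
\end{theorem}

Appendix~\ref{app:rdpo} contains the proof.

\paragraph{Recovering the original statement.} The ratio $\varepsilon/\ErrDPO$ equals $128/(cR^2e^{3R})$. Under the usual normalization $R\ge1$ \citep{huang}, it is at most $7/c$. Thus \eqref{eq:tuned} is Theorem~4.3 of \citet{viano} with an explicit constant, which is at most $\sqrt2$ when $c\ge7$. For $R<1$ the bound still holds, with a prefactor of order $1/R$. Appendix~\ref{app:small} shows that this order is necessary, so the $\mathcal O(\cdot)$ in the original statement must absorb the same factor.

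\paragraph{Acceleration and robustness.} The minimum in \eqref{eq:tuned} expresses the two properties identified by \citet{viano}: good ratings improve on the ranking error, and properly weighted bad ratings cost only a constant factor. The proof of \eqref{eq:tuned} works with any positive number in place of $\ErrDPO$. In particular, $\beta_1=\beta\,\Err(\hat r)/\varepsilon$ gives the bound $\sqrt{2C^{\max}\min\{\varepsilon,\Err(\hat r)\}}$ for every $R>0$.

\subsection{Theoretical Guarantees for ML-RDPO}

\begin{theorem}
\label{thm:ml}
Fix $\beta>0$ and let Assumption~\ref{ass:main} hold. Suppose that the $(w_i,z_i,g_i)$ are i.i.d.\ and that, given $w_i$, the gap $g_i$ has law $\mathcal N(\Delta_{r^\star}(w_i),\V)$ and is independent of $z_i$. With probability at least $1-\delta$, the output of ML-RDPO satisfies, for every $\pi^\star\in\Pi$,
\[
J_\beta(\pi^\star)-J_\beta(\piout)\le
4\sqrt{\frac{C^{\max}\min\{4e^R,\;R^2+\V\}\log(|\Pi|/\delta)}{N}} .
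\]
\end{theorem}

Appendix~\ref{app:ml} contains the proof. Theorem~4.4 of \citet{viano} has $R^2e^R$ as the first entry of the minimum. It follows with constant $8$ for $R\ge1$, and with the unavoidable extra factor $1/R$ for $R<1$. The original proof reaches only $R^2e^{4R}$ in that entry (their Lemma~C.4), so the present argument also supplies the stated exponent.

\section{Related Work}
\label{sec:related}

The only earlier proofs of these two guarantees that we know are those of \citet{viano}, which adapt the analysis of \citet{huang}. We keep their plan of bounding suboptimality by a reward error and viewing the RDPO reward as a weighted average of a fitted reward and the rating. The policy $\pi^\circ$ appears in their proof as a witness of realizability. What we add is its use to remove $\hat r$ and $\beta_1$ from the loss, and a common treatment of the two algorithms.

The ideas behind our two lemmas are known. Applying Markov's inequality to the square root of a likelihood ratio is a classical method in density estimation; see \citet{barron} and \citet{zhang}. In an exponential family, the Bhattacharyya distance is a midpoint Jensen gap \citep{nielsen}, and \eqref{eq:midpoint} is an inequality form of this fact. \citet{brinda} use Gaussian-shaped affinity bounds to control maximum likelihood. The curvature of the logistic loss is a standard tool for Bradley--Terry estimation, used for linear rewards by \citet{zhu}. The value identity in Lemma~\ref{lem:value} is a form of the decomposition of \citet{xiong}, and changes of measure like the one that follows it appear in \citet{song} and \citet{huang}. These citations are for credit only, as everything we use is proved below.

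\section{Conclusions}
\label{sec:conclusions}

Ratings move the target of RDPO but leave its loss, written relative to that target, unchanged. The guarantee then reduces to one likelihood estimate and a triangle inequality. For ML-RDPO, ratings add $1/\V$ to the curvature of the loss, which explains why the exponential dependence on $R$ can disappear. We have not treated the $\chi^2$-regularized and heterogeneous-data variants in the appendices of \citet{viano}.

\appendix

\section{Omitted Proofs}
\label{app:proofs}

Both proofs use Lemma~\ref{lem:likelihood}, which turns a small loss into a small reward error, and Lemma~\ref{lem:value}, which turns a small reward error into a small suboptimality. The curvature needed for the first is
\begin{equation}
\label{eq:curvature}
-\frac{d^2}{du^2}\log\sigma(\pm u)=\frac1{2+e^u+e^{-u}}\ge\frac1{4e^R}
\qquad (|u|\le R).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rdpo} (RDPO)}
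\label{app:rdpo}

\begin{proof}
By \eqref{eq:implicit} and \eqref{eq:target}, every positive policy $\pi$ satisfies
\begin{equation}
\label{eq:cancel}
\boxed{\;r_\pi=r^\star+\beta\log\frac{\pi}{\pi^\circ}\quad\text{up to a function of $x$.}\;}
\end{equation}
In particular, $\pi^\circ$ is feasible and has loss $\Lrank(r^\star)$. Hence $\rout:=r^\star+\beta\log(\piout/\pi^\circ)$ satisfies $\Lrank(\rout)\le\Lrank(r^\star)$. It also belongs to
\[
\cG:=\big\{r=r^\star+\beta\log(\pi/\pi')\;:\;\pi,\pi'\in\Pi\text{ positive},\ |\Delta_r|\le R\big\}.
\]
This set has at most $|\Pi|^2$ elements and does not depend on the data, on $\hat r$, or on $\beta_1$. By \eqref{eq:curvature}, Lemma~\ref{lem:likelihood} applies to $p_u(z)=\sigma((2z-1)u)$ with $K=4e^R$. So, with probability at least $1-\delta$,
\[
\|r_{\piout}-r^\star\|^2=\Err(\rout)\le\frac{64e^R\log(|\Pi|^2/\delta)}{N}\le\varepsilon .
\]
Rearranging \eqref{eq:implicit} gives
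\[
\tau\log\frac{\piout}{\piref}-r^\star
=\frac{\beta_1(r_{\piout}-r^\star)+\beta(\hat r-r^\star)}{\beta+\beta_1},
\]
and \eqref{eq:general} follows from Lemma~\ref{lem:value} and the triangle inequality.

For \eqref{eq:tuned}, write $E=\Err(\hat r)$ and $D=\ErrDPO$, so that $\beta_1=\beta E/D$. By Cauchy--Schwarz, the square of the fraction in \eqref{eq:general} is
\[
\frac{(E\sqrt\varepsilon+D\sqrt E)^2}{(E+D)^2}
\le\Big(1+\frac\varepsilon D\Big)\frac{E^2D+D^2E}{(E+D)^2}
=\Big(1+\frac\varepsilon D\Big)\frac{ED}{E+D}
\le\Big(1+\frac\varepsilon D\Big)\min\{D,E\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ml} (ML-RDPO)}
\label{app:ml}

\begin{proof}
Let $p_u(z,g)$ be $\sigma((2z-1)u)$ times the $\mathcal N(u,\V)$ density at $g$. The corresponding negative log-likelihood is $\Ljoint$ plus a constant. By \eqref{eq:curvature}, $-\partial_u^2\log p_u\ge 1/(4e^R)+1/\V$, so Lemma~\ref{lem:likelihood} applies with $K=\min\{4e^R,R^2+\V\}$ and $\cG=\{\beta\log(\pi/\piref):\pi\in\tilde\Pi\}$. The target policy is feasible and has loss $\Ljoint(r^\star)$, so the loss of $\piout$ is no larger. Thus $\Err(\beta\log(\piout/\piref))\le16K\log(|\Pi|/\delta)/N$ with probability at least $1-\delta$. Lemma~\ref{lem:value} with $\tau=\beta$ finishes the proof.
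\end{proof}

\section{Technical Lemmas}
\label{app:lemmas}

\begin{lemma}[From loss to reward error]
\label{lem:likelihood}
Let $K\ge R^2/2$, and let $(p_u)_{|u|\le R}$ be positive probability densities, with respect to a common measure, such that $-\partial_u^2\log p_u(y)\ge1/K$ for all $u$ and $y$. Let $(w_i,y_i)_{i\le N}$ be i.i.d., where $w_i$ is drawn as in Section~\ref{sec:prelim} and $y_i$ has conditional density $p_{\Delta_{r^\star}(w_i)}$. Put $\mathcal L(r)=-\sum_i\log p_{\Delta_r(w_i)}(y_i)$. Fix a finite set $\cG$ of rewards with $|\Delta_r|\le R$. Then, with probability at least $1-\delta$, every $r\in\cG$ with $\mathcal L(r)\le\mathcal L(r^\star)$ satisfies
\[
\Err(r)\le\frac{16K\log(|\cG|/\delta)}{N}.
\]
\end{lemma}

\begin{proof}
For $u,v\in[-R,R]$, put $t=(u-v)^2/(8K)$, which lies in $[0,1]$. Concavity of $s\mapsto\log p_s(y)+s^2/(2K)$, used at the midpoint of $u$ and $v$, says that
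\begin{equation}
\label{eq:midpoint}
\sqrt{p_u(y)\,p_v(y)}\le e^{-t}\,p_{(u+v)/2}(y).
\end{equation}
The density on the right integrates to one, so $\int\sqrt{p_up_v}\le e^{-t}\le1-t/2$. For fixed $r\in\cG$, Markov's inequality and independence now give
\[
\mathbb P\big(\mathcal L(r)\le\mathcal L(r^\star)\big)
\le\E\,e^{(\mathcal L(r^\star)-\mathcal L(r))/2}
=\Big(\E_w\int\sqrt{p_{\Delta_r(w)}\,p_{\Delta_{r^\star}(w)}}\Big)^{N}
\le\Big(1-\frac{\Err(r)}{16K}\Big)^{N}
\le e^{-N\Err(r)/(16K)} .
\]
If $\Err(r)$ exceeds the claimed bound, this is less than $\delta/|\cG|$. Sum over all such $r$.
\end{proof}

\begin{lemma}[From reward error to suboptimality]
\label{lem:value}
Let $\tau>0$ and $\pi^\star,\pi\in\Pi$, with $\pi$ positive and $\Delta_{\log(\pi/\piref)}$ bounded. Then
\[
J_\tau(\pi^\star)-J_\tau(\pi)\le\sqrt{C^{\max}}\,\Big\|r^\star-\tau\log\frac{\pi}{\piref}\Big\| .
\]
\end{lemma}

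\begin{proof}
Put $h=r^\star-\tau\log(\pi/\piref)$. It is bounded, because at each prompt the log ratio takes both a nonnegative and a nonpositive value. Every policy $q$ satisfies $J_\tau(q)=\ip{q}{h}-\tau\KL(q,\pi)$, so
\[
J_\tau(\pi^\star)-J_\tau(\pi)\le\ip{\pi^\star-\pi}{h}.
\]
Subtracting from $h(x,\cdot)$ its mean under $\pidata(\cdot|x)$ changes neither the right side nor $\|h\|$. After this centering, $\ip{\pidata}{h^2}=\|h\|^2/2$, since the two responses in a triple are conditionally independent. By Cauchy--Schwarz and $(\pi^\star-\pi)^2\le(\pi^\star)^2+\pi^2$,
\[
\ip{\pi^\star-\pi}{h}^2\le\big(C^{\pi^\star}+C^{\pi}\big)\ip{\pidata}{h^2}\le C^{\max}\|h\|^2.\qedhere
\]
\end{proof}

\section{On Small Reward Ranges}
\label{app:small}

We show that, under Assumption~\ref{ass:main} and for fixed $c$, the prefactor of order $1/R$ in \eqref{eq:tuned} cannot be improved as $R\to0$. Take one prompt, responses $\{1,2\}$, uniform $\piref=\pidata$, and
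\[
R=\beta=\frac1{2\sqrt N},\qquad \delta=\frac18,\qquad r^\star=(R,0),\qquad \hat r=0,\qquad
\Pi=\{\pi_+,\pi_-\},\quad\pi_\pm(1)=\sigma(\pm1).
\]
For every $\beta_1$, the target is $\pi_+$ and both policies are feasible. Also $C^{\max}\le2$. Let $S$ be the number of wins of response $1$ over response $2$, minus the number of wins of $2$ over $1$. The loss of $\pi_-$ minus that of $\pi_+$ equals $RS$, so RDPO returns $\pi_-$ whenever $S<0$.

If the bits $z_i$ were fair coins, $S$ would be a sum of independent steps equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. It would then be symmetric with $\mathbb P(S=0)\le\frac12$, giving $\mathbb P(S<0)\ge\frac14$. The KL divergence of this law of the sample relative to the true one is $\frac N2\log\cosh(R/2)\le NR^2/16=1/64$. By Pinsker's inequality, the true probability of $S<0$ is at least $\frac14-\sqrt{1/128}>\delta$.

The two policies have the same KL penalty, so on this event the suboptimality is $R\tanh(1/2)$ for every $\tau$. On the other hand, $\sqrt{C^{\max}\ErrDPO}=\mathcal O(R/\sqrt N)=\mathcal O(R^2)$. The prefactor must therefore be $\Omega(1/R)$.

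The example also applies to ML-RDPO. For fixed $N$, the difference between the rating terms of the two policies tends to zero in probability as $\V\to\infty$. Hence $\pi_-$ is again returned with probability greater than $\delta$ once $\V$ is large.

\end{document}
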